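\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\oP}{\overline{\Pi}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[What the limit copula remembers]{Asymmetric linkages: what the limit copula remembers about the shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterates of a reflected maxmin (RMM) transformation converge, and if its two generators are positive on $(0,1)$ the limit forgets the starting copula \cite{KKMO}. We ask whether it also forgets the generators. For nonzero generators we prove: (1) The limit of the iterates of the product copula determines both generators if one of them is Lipschitz, or if one is continuous and the other is smooth at its first zero. (2) If both are smooth at their first zeros, at most three pairs of generators share the limit. (3) With no regularity assumption, we find all pairs whose limit is again an RMM copula. Apart from rescaling, and from the pairs whose iteration stops after one step, they form a three-parameter family governed by quadratic rational maps. A two-parameter subfamily gives limits shared by exactly two pairs, so continuity cannot be dropped in (1).
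\end{abstract}

\keywords{Copula; shock models; reflected maxmin copulas; iteration; identifiability}
\subjclass[2020]{Primary: 62H05; Secondary: 60E05, 39B12}

\maketitle

\section{Introduction}

A shock model explains observed dependence by causes that are not observed, so one wants to know how much of the model can be read off from its copula. In the models of Marshall \cite{Mars} and of Durante, Girard, and Mazo \cite{DuGiMa} a common shock pushes all components in the same direction. In the maxmin model of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} it helps one component and harms the other. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} flipped one variable of that model and obtained the \emph{reflected maxmin} (RMM) copulas
\[
 C_{f,g}(u,v)=\max\{0,uv-f(u)g(v)\}.
\]

If the components are dependent before the shock, the shock acts as a transformation of copulas. It was introduced and iterated in \cite{DuOmOrRu}. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} \cite{KKMO} passed to its reflected form and proved that the iterates always converge. If the generators $f$ and $g$ are positive on $(0,1)$, every starting copula leads to the same limit $\oP_{f,g}$. Our question is the inverse one: \emph{does $\oP_{f,g}$ determine $f$ and $g$?}

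There are two reasons to expect a negative answer. First, one step does not determine them: as observed in \cite[Section 3]{KoOm}, the pairs $(\lambda f,g/\lambda)$ all give the same RMM copula. Second, with symmetric linking functions the limit can lose almost everything. The transformation is then $D\mapsto D(\widehat f(u),\widehat g(v))\min\{u/\widehat f(u),v/\widehat g(v)\}$, where $\widehat f=\mathrm{id}+f$. For any $f=g$ positive on $(0,1)$ its iterates telescope and tend to $\min\{u,v\}$.

Asymmetric linkages behave differently. The limit determines a pair of nonzero generators if one of them is Lipschitz (Theorem \ref{thm:lip}), or if one is continuous and the other is smooth at its first zero (Theorem \ref{thm:cont}). If both are smooth at their first zeros, jumps at the origin being allowed, at most three pairs share the limit (Theorem \ref{thm:three}). In all these results the competing pairs are arbitrary.

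Uniqueness does fail for some discontinuous generators, because infinitely many shocks can imitate a single one. Theorem \ref{thm:class} lists, up to rescaling, all pairs of nonzero generators whose limit is an RMM copula. From it we obtain a two-parameter family of limits that come from exactly two pairs (Corollary \ref{cor:two}).

The closest earlier result that we know is the remark closing \cite[Section 3]{KoOm}, which states that the factor $\lambda$ is the only ambiguity after one step. Identification from maxima and minima of finitely many variables goes back to Kotlarski \cite{Kot} and to Anderson and Ghurye \cite{AnGh}; see \cite{HlLe} for a recent study of the minimum and maximum of a pair. The identifiability of generators of Archimax copulas is treated in \cite{DiTr}. None of these works concerns the infinite products studied here.

In Section \ref{sec:common} we show that two pairs with a common limit are oppositely ordered. Section \ref{sec:cont} contains the uniqueness theorems and Section \ref{sec:smooth} the bound three. The limits that are RMM copulas are determined in Section \ref{sec:rmm}.

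\section{Reflected maxmin transformations with a common limit}\label{sec:common}

A \emph{generator} is a function $f\colon[0,1]\to[0,1]$ such that
\begin{description}
\item[(G1)] $f(0)=f(1)=0$,
\item[(G2)] $\widehat f(u)=u+f(u)$ is nondecreasing,
\item[(G3)] $f^*(u)=f(u)/u$ is nonincreasing on $(0,1]$.
\end{description}
It is continuous on $(0,1]$ but may jump at $0$, so formulas for generators are always meant for $u>0$. A nonzero generator is positive on some interval $(0,\alpha)$ and vanishes on $[\alpha,1]$. We call $\alpha$ its \emph{first zero}, and say that $f$ is \emph{smooth at its first zero} if it is $C^\infty$ on $[\alpha-\varepsilon,\alpha]$ for some $\varepsilon>0$.

The RMM transformation sends a copula $D$ to the copula
\[
 uv\,\frac{D(\widehat f(u),\widehat g(v))}{\widehat f(u)\widehat g(v)}\max\{0,1-f^*(u)g^*(v)\}.
\]
By \cite[Theorem 8]{KKMO}, the iterates of the product copula $\Pi$ converge to
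\begin{equation}\label{eq:limit}
 \oP_{f,g}(u,v)=uv\prod_{k=0}^\infty\max\bigl\{0,1-f^*(\widehat f^{(k)}(u))\,g^*(\widehat g^{(k)}(v))\bigr\},
\end{equation}
where $\widehat f^{(k)}$ is the $k$-th iterate of $\widehat f$. The maxmin limit is the flip of this copula, so our results apply to it as well.

Fix nonzero generators $f,g$ with first zeros $\alpha,\beta$, and let
\[
 \cG=\{(\tilde f,\tilde g):\ \tilde f,\tilde g\text{ are generators and }\oP_{\tilde f,\tilde g}=\oP_{f,g}\}.
\]
A tilde will mark the objects attached to a member $(\tilde f,\tilde g)$ of $\cG$. We have $\oP_{f,g}<\Pi$ exactly on $(0,\alpha)\times(0,\beta)$, so all members of $\cG$ have the same first zeros. Replacing $f,g$ by $f(\alpha u)/\alpha$ and $g(\beta v)/\beta$ only rescales the variables of the product in \eqref{eq:limit}. \emph{In the proofs we therefore assume that $\alpha=\beta=1$.}

We use the coordinates $s=-\log u$ and $t=-\log v$. Put
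\[
 \Phi(s)=-\log\widehat f(e^{-s}),\qquad x(s)=s-\Phi(s)=\log(1+f^*(e^{-s})).
\]
Both functions are nondecreasing and their sum is $s$, so both are $1$-Lipschitz. Also $x>0$ on $(0,\infty)$. Write
\[
 s_k=\Phi^{(k)}(s),\qquad x_k=x(s_k),\qquad a_k=e^{x_k}-1=f^*(\widehat f^{(k)}(u)).
\]
These are nondecreasing functions of $s$, and $s_k\to0$ as $k\to\infty$. Hence
\begin{equation}\label{eq:partition}
 x_0\geqslant x_1\geqslant\dots\geqslant0,\qquad \sum_k x_k(s)=s .
\end{equation}
Define $\Psi,y,t_k,y_k,b_k$ from $g$ in the same way.

Let $K=\oP_{f,g}/\Pi$. It is positive exactly on $\Omega=\{(s,t):a_0(s)b_0(t)<1\}$, so this set is common to all members of $\cG$. Decreasing $s$ or $t$ keeps a point in $\Omega$, and for each $s$ we have $(s,t)\in\Omega$ for all small $t$. On $\Omega$ we put
\[
 L=-\log K=\sum_k\ell(x_k,y_k),\qquad \ell(x,y)=-\log\bigl(1-(e^x-1)(e^y-1)\bigr),
\]
so that
\begin{equation}\label{eq:fix}
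 L(s,t)=\ell(x_0,y_0)+L(s-x_0,t-y_0).
\end{equation}
For $x,y>0$ the partial derivatives $\ell_x$ and $\ell_y$ are positive and strictly increasing in each variable.

\begin{lemma}\label{lem:compare}
Let $(s,t)\in\Omega$ with $s,t>0$. Suppose that $x_0\leqslant x'\leqslant s$, $y_0\leqslant y'\leqslant t$, $(x',y')\ne(x_0,y_0)$, and $(e^{x'}-1)(e^{y'}-1)<1$. Then
\[
 L(s,t)<\ell(x',y')+L(s-x',t-y').
\]
\end{lemma}

\begin{proof}
Put $E=\ell_x(x_0,y_0)(x'-x_0)+\ell_y(x_0,y_0)(y'-y_0)$. The differences $x_k(s_1)-x_k(s-x')$ are nonnegative and, by \eqref{eq:partition}, add up to $x'-x_0$. The analogous statement holds in the second variable. Since $x_k(s_1)\leqslant x_0$ and $y_k(t_1)\leqslant y_0$, the mean value theorem applied to each term gives
\[
 L(s_1,t_1)-L(s-x',t-y')\leqslant E .
\]
On the other hand, $E<\ell(x',y')-\ell(x_0,y_0)$. Now use \eqref{eq:fix}.
\end{proof}

\begin{proposition}\label{prop:order}
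If $(\tilde f,\tilde g)\in\cG$ differs from $(f,g)$, then either $\tilde f>f$ on $(0,\alpha)$ and $\tilde g<g$ on $(0,\beta)$, or both inequalities are reversed. In particular, the limit and the value of $f$ at one point of $(0,\alpha)$ determine $f$ and $g$.
\end{proposition}

\begin{proof}
Both pairs satisfy \eqref{eq:fix}. Applying Lemma \ref{lem:compare} to each of them, we get
\[
 \operatorname{sgn}(\tilde x(s)-x(s))=-\operatorname{sgn}(\tilde y(t)-y(t))
\]
for all $(s,t)\in\Omega$ with $s,t>0$, where $\operatorname{sgn}0=0$. Any two values of $s$ can be paired with a common $t$, and vice versa. So both signs are constant.
\end{proof}

The next lemma is a weighted majorization inequality, proved by the classical summation by parts (cf.\ \cite{MaOlAr}). We use the convention $0^0=1$.

\begin{lemma}\label{lem:major}
Suppose that $\tilde x>x$ on $(0,\infty)$. Let $s>0$ and $q\in[0,1]$, and let $\varphi$ be an increasing, strictly convex $C^1$ function on $[0,\tilde x_0]$ with $\varphi(0)=0$. Then
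$\sum_k q^k\varphi(\tilde x_k)>\sum_k q^k\varphi(x_k)$.
\end{lemma}

\begin{proof}
By induction $\tilde s_k\leqslant s_k$, so the partial sums $\sum_{k<n}(\tilde x_k-x_k)=s_n-\tilde s_n$ are nonnegative. The numbers $q^k\varphi'(x_k)$ are nonnegative and nonincreasing. Summation by parts gives $\sum_k q^k\varphi'(x_k)(\tilde x_k-x_k)\geqslant0$. Finally, $\varphi(\tilde x_k)-\varphi(x_k)\geqslant\varphi'(x_k)(\tilde x_k-x_k)$, with strict inequality for $k=0$.
\end{proof}

\section{Recovering the generators: the continuous case}\label{sec:cont}

\begin{theorem}\label{thm:lip}
Let $f,g$ be nonzero generators, one of them Lipschitz on $[0,1]$. Then no other pair of generators has the limit $\oP_{f,g}$.
\end{theorem}

\begin{proof}
Say that $f$ is Lipschitz. We use only that $f^*$ is bounded, so that $x(s)$ increases to a finite limit $x_\infty$. Then $\Omega$ contains $[0,\infty)\times\{t\}$ for some $t>0$. Hence, for any member of $\cG$, the function $\tilde x$ also has a finite limit $\tilde x_\infty$.

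As $s\to\infty$, each $s_k$ and $\tilde s_k$ tends to infinity. By monotone convergence,
\begin{equation}\label{eq:edge}
 \sum_k\ell(x_\infty,y_k(t))=\sum_k\ell(\tilde x_\infty,\tilde y_k(t))
\end{equation}
for all small $t$. Divide by $t=\sum y_k=\sum\tilde y_k$ and let $t\to0$. This gives $e^{x_\infty}-1=e^{\tilde x_\infty}-1$, so $x_\infty=\tilde x_\infty$. If the two pairs were different, $y$ and $\tilde y$ would be strictly ordered by Proposition \ref{prop:order}. Then \eqref{eq:edge} would contradict Lemma \ref{lem:major}, applied in the second variable with $\varphi=\ell(x_\infty,\cdot)$ and $q=1$.
\end{proof}

This theorem does not cover the power generators $u^{1-a}-u$ used in the tables of \cite{KKMO}. To reach them we first show that smoothness passes to all members of $\cG$.

\begin{lemma}\label{lem:smooth}
Let $g$ be smooth at its first zero and put $q=\Psi'(0)\in[0,1]$.
\begin{description}
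\item[(a)] If $q=1$, then $\cG=\{(f,g)\}$.
\item[(b)] If $q<1$, then $L(s,\cdot)$ is $C^\infty$ near $0$ for each $s$, and
\begin{equation}\label{eq:h}
 h(s):=\partial_tL(s,0)=(1-q)\sum_kq^ka_k(s).
\end{equation}
For any other member of $\cG$, the generator $\tilde g$ is smooth at its first zero, $\tilde q<1$, and $\tilde q\ne q$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(a)} The function $y$ is $C^1$ near $0$ with derivative zero at $0$. By the mean value theorem, $y(t')/y(t)\to1$ whenever $t\to0$ and $0\leqslant t-t'=O(y(t))$. In particular $y_k/y_0\to1$, and dominated convergence gives
\[
 L(s,t)/y(t)\to H(s):=\sum_ka_k(s).
\]
Take any member of $\cG$. From $\tilde a_0(1)\tilde y(t)\leqslant L(1,t)$ we get $\tilde y=O(y)$. So $y(\tilde t_1)/y(t)\to1$, and $\tilde y/y$ has a finite limit $c$ along some sequence $t\to0$. Write \eqref{eq:fix} for this member, divide by $y(t)$, and pass to the limit. We obtain $H(s)=c\,\tilde a_0(s)+H(\tilde s_1)$, whence $H=c\sum\tilde a_k$. By \eqref{eq:partition} both $H$ and $\sum\tilde a_k$ are asymptotic to $s$ as $s\to0$, so $c=1$. Proposition \ref{prop:order} and Lemma \ref{lem:major}, with $\varphi(x)=e^x-1$, show that the two pairs coincide.

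\textbf{(b)} Choose $\varepsilon>0$ and $\rho<1$ so that $\Psi$ is smooth and $\Psi'<\rho$ on $[0,\varepsilon]$. The chain rule and induction on $m$ show that the $C^m[0,\varepsilon]$ norm of the $k$-th iterate of $\Psi$ is $O(\rho^k)$ for each $m$. Consequently
\begin{equation}\label{eq:Cm}
 \|b_k\|_{C^m[0,\varepsilon]}\leqslant C_m\rho^k .
\end{equation}
So the series for $L$ can be differentiated termwise in $t$ near $0$ any number of times, and \eqref{eq:h} follows.

Take another member of $\cG$. Since $\tilde a_k\to0$, there is an $s$ with $\tilde a_1(s)<\tilde a_0(s)$. From $L(\tilde s_1,t)\leqslant\sum_k\ell(\tilde x_1(s),\tilde y_k(t))$ we get $h(\tilde s_1)\leqslant\tilde a_1(s)$. The continuous function $w=\tilde y(t)$ solves
\[
 \ell(\tilde x_0(s),w)+L(\tilde s_1,t-w)-L(s,t)=0 .
\]
The left side extends smoothly to a neighborhood of $(t,w)=(0,0)$, and its $w$-derivative there is $\tilde a_0(s)-h(\tilde s_1)>0$. By the implicit function theorem $\tilde y$ is smooth near $0$. Part \textbf{(a)} excludes $\tilde q=1$. If $\tilde q=q$, then \eqref{eq:h} gives $\sum q^k\tilde a_k=\sum q^ka_k$, contrary to Proposition \ref{prop:order} and Lemma \ref{lem:major}.
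\end{proof}

\begin{theorem}\label{thm:cont}
Let $f,g$ be nonzero generators, one of them continuous on $[0,1]$ and the other smooth at its first zero. Then no other pair of generators has the limit $\oP_{f,g}$.
\end{theorem}

\begin{proof}
Say that $f$ is continuous and $g$ is smooth at its first zero, and suppose that $\cG$ has a second member. The proof of Theorem \ref{thm:lip} shows that $f^*$ and $\tilde f^*$ are unbounded. By Lemma \ref{lem:smooth}, $\tilde g$ is smooth at its first zero, and $q,\tilde q$ are distinct and less than $1$. Formula \eqref{eq:h} gives $(1-\tilde q)\tilde a_0\leqslant h\leqslant a_0$, so $\tilde f$ is continuous as well. The two pairs now play the same role, and we may assume that $\tilde x>x$ and $\tilde y<y$. Then
\begin{equation}\label{eq:opposite}
 \tilde q>q\qquad\text{and}\qquad \tilde s_m\leqslant s_m\quad\text{for all }m .
\end{equation}

Fix $m\geqslant2$ and let $s\to\infty$. Since $f(0+)=0$, each $s_k$ tends to infinity, and since $f^*$ is unbounded, so does each $a_k$. Therefore
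\[
 a_0\cdots a_{m-1}\sim e^{x_0+\dots+x_{m-1}}=e^{s-s_m}.
\]
Let $K_m(s)$ be the coefficient of $t^m$ in the Taylor series of $K=\prod_k(1-a_kb_k)$ at $t=0$. We have $b_k=w_kt+O(t^2)$ with $w_k=(1-q)q^k$. Expand the product. By \eqref{eq:Cm}, the terms with fewer than $m$ factors $a_kb_k$ contribute $O(a_0\cdots a_{m-2})$ to $K_m$. Thus
\[
 (-1)^mK_m(s)=\sum_{k_1<\dots<k_m}\ \prod_{i=1}^m a_{k_i}w_{k_i}+o(e^{s-s_m}).
\]
The same formula holds for the second pair.

In this sum $k_i\geqslant i-1$, and $\sum_{k\geqslant i-1}w_k=q^{i-1}$. This gives an upper bound. For a lower bound we use the second pair and keep only the term with $k_i=i-1$. The result is
\[
 \Bigl((1-\tilde q)^m\tilde q^{\binom m2}+o(1)\Bigr)e^{s-\tilde s_m}\leqslant(-1)^mK_m(s)\leqslant\Bigl(q^{\binom m2}+o(1)\Bigr)e^{s-s_m}.
\]
By \eqref{eq:opposite} it follows that $1-\tilde q\leqslant(q/\tilde q)^{(m-1)/2}$. This is false for large $m$.
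\end{proof}

Since $\oP_{f,g}(v,u)=\oP_{g,f}(u,v)$, we obtain the following consequence. It fails after one step, because $C_{f,f/2}$ is symmetric.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:lip} or Theorem \ref{thm:cont}, the copula $\oP_{f,g}$ is symmetric if and only if $f=g$.
\end{corollary}

\section{Recovering the generators: allowing jumps}\label{sec:smooth}

In this section both generators are smooth at their first zeros, and we work at the corner $u=v=1$. By Lemma \ref{lem:smooth}\textbf{(a)} we may assume that $p=\Phi'(0)$ and $q=\Psi'(0)$ are less than $1$. Estimate \eqref{eq:Cm} then holds for $a_k$ too, so $L$ is $C^\infty$ near $s=t=0$. Put $\xi=p/(1-p)$ and $\eta=q/(1-q)$. By \eqref{eq:h},
\begin{equation}\label{eq:theta}
 \theta:=\partial_s\partial_tL(0,0)=\frac{(1-p)(1-q)}{1-pq}=\frac1{\xi+\eta+1}.
\end{equation}
By Lemma \ref{lem:smooth}\textbf{(b)}, all this applies to every member of $\cG$, and distinct members give distinct points $(\xi,\eta)$ of the line \eqref{eq:theta}.

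The functions $X=\partial_tL(s,0)/\theta$ and $Y=\partial_sL(0,t)/\theta$ are local coordinates that depend only on the copula. In them $\partial_YK(X,0)=-\theta X$ and $\partial_XK(0,Y)=-\theta Y$. So we have Taylor expansions
\begin{gather*}
 s=X-\tfrac{\sigma}{2}X^2+\kappa X^3+\cdots,\qquad t=Y-\tfrac{\sigma'}{2}Y^2+\cdots,\\
 K=1-\theta XY+\theta^2\Delta(X)Y^2+O(Y^3),\qquad \Delta(X)=\delta_2X^2+\delta_3X^3+\cdots,
\end{gather*}
whose coefficients depend only on the copula.

\begin{lemma}\label{lem:jets}
For a member of $\cG$ put
\begin{gather*}
 \omega_2=\tfrac12\bigl(1-\sigma(2\xi+1)\bigr),\qquad \nu_2=\tfrac12\bigl(1-\sigma'(2\eta+1)\bigr),\\
 \omega_3=\kappa(3\xi^2+3\xi+1)-\tfrac13+\sigma(\xi-\eta)\omega_2 .
\end{gather*}
Then
\begin{align}
 \nu_2\omega_2+\delta_2&=\theta(1-2\delta_2)\,\xi\eta,\label{eq:22}\\
 \nu_2\omega_3+\theta^2\delta_3\bigl((\xi+1)^3(\eta+1)^2-\xi^3\eta^2\bigr)&=\theta(1-2\delta_2)\,\eta(\eta+1)\,\omega_2.\label{eq:32}
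\end{align}
\end{lemma}

\begin{proof}
We expand in the local coordinates $a=a_0$ and $b=b_0$. Write $X_1=X(s_1)$ and $Y_1=Y(t_1)$. Formula \eqref{eq:h} gives $a=\theta((\eta+1)X-\eta X_1)$. Define $\omega=\theta((\xi+1)X_1-\xi X)$; it is $O(a^2)$ because $X_1=pX+O(X^2)$. Solving for $X$ and $X_1$, and doing the same in the second variable, we get
\begin{align*}
 X&=(\xi+1)a+\eta\omega, & X_1&=\xi a+(\eta+1)\omega,\\
 Y&=(\eta+1)b+\xi\nu, & Y_1&=\eta b+(\xi+1)\nu,
\end{align*}
with $\nu=O(b^2)$. In particular $\theta(XY-X_1Y_1)=ab-\omega\nu$.

Write $\omega=\omega_2a^2+\omega_3a^3+\cdots$ and $\nu=\nu_2b^2+\cdots$. The coefficients of $a^2$ and $a^3$ in $s-s_1=\log(1+a)$ are
\[
 -\omega_2-\tfrac\sigma2(2\xi+1)=-\tfrac12,\qquad
 -\omega_3-\sigma(\eta-\xi)\omega_2+\kappa(3\xi^2+3\xi+1)=\tfrac13 .
\]
So $\omega_2$, $\omega_3$, and by symmetry $\nu_2$, have the stated values. The coefficient of $b^2$ in $K(X,Y)=(1-ab)K(X_1,Y_1)$ gives
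\[
 \nu_2\,\omega+\theta^2\bigl((\eta+1)^2\Delta(X)-\eta^2\Delta(X_1)\bigr)=\theta\eta\,aX_1 .
\]
Take the coefficients of $a^2$ and $a^3$ here and use $(\xi+1)(\eta+1)-\xi\eta=1/\theta$. The results are \eqref{eq:22} and \eqref{eq:32}.
\end{proof}

\begin{theorem}\label{thm:three}
Let $f,g$ be nonzero generators, both smooth at their first zeros. Then at most three pairs of generators have the limit $\oP_{f,g}$. There are at most two unless $p,q<1$ and
\begin{equation}\label{eq:exceptional}
 \sigma=\sigma'\in(-\infty,-3)\cup(0,1),\qquad \theta(1-2\delta_2)=\sigma^2,\qquad \theta(3-\sigma^2)=2\sigma .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\cG$ has at least three members; then $\theta<1$ by \eqref{eq:theta}. In terms of $z=\xi-\eta$, equation \eqref{eq:22} reads
\[
 (1-\sigma/\theta-\sigma z)(1-\sigma'/\theta+\sigma'z)+4\delta_2=\theta(1-2\delta_2)\bigl((1/\theta-1)^2-z^2\bigr).
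\]
It has three roots, so it is an identity in $z$. Comparing coefficients gives the three equalities in \eqref{eq:exceptional}. The range of $\sigma$ follows from $0<\theta<1$.

Put $\gamma=(1-\sigma^2)/2$ and $\tau=\sigma z$. Then $\gamma\in(-\infty,-4)\cup(0,\frac12)$ and
\[
 \sigma(2\xi+1)=1+\gamma+\tau,\qquad \sigma(2\eta+1)=1+\gamma-\tau,\qquad |\tau|<|1+\gamma| .
\]
Thus $2\omega_2=-\tau-\gamma$ and $2\nu_2=\tau-\gamma$. Expanding in $\tau$, we find
\begin{align*}
 M&:=8\sigma^2\nu_2(3\xi^2+3\xi+1)\\
  &\phantom{:}=3\tau^3+3(2+\gamma)\tau^2+(4-2\gamma-3\gamma^2)\tau-\gamma(4+4\gamma+3\gamma^2),\\
 N&:=16\sigma^4\bigl((\xi+1)^3(\eta+1)^2-\xi^3\eta^2\bigr)\\
  &\phantom{:}=\tau^4-4(1+\gamma)\tau^3-2(4+4\gamma+3\gamma^2)\tau^2+(\text{degree}\leqslant1),\\
 R&:=\sigma^2\eta(\eta+1)\omega_2+\nu_2\bigl(\tfrac13-\tau\omega_2\bigr)=\tfrac1{24}\bigl(M-4\gamma(\tau+2\gamma)\bigr).
\end{align*}
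Equation \eqref{eq:32} says that $\kappa M/(8\sigma^2)+\theta^2\delta_3N/(16\sigma^4)=R$. So the values of $\tau$ for all members of $\cG$ are roots of one polynomial $\tau+2\gamma+\lambda M+\mu N$. It is not the zero polynomial, since $\tau+2\gamma$, $M$, and $N$ have degrees $1$, $3$, and $4$.

Suppose that there are four members, with values $\tau_1,\dots,\tau_4$. Then $\mu\ne0$. The elementary symmetric functions $e_1,e_2$ of the $\tau_i$ satisfy
\[
 -e_1=-4(1+\gamma)+3\lambda/\mu,\qquad e_2=-2(4+4\gamma+3\gamma^2)+3(2+\gamma)\lambda/\mu,
\]
so $e_2=2\gamma(2-\gamma)-(2+\gamma)e_1$. Exchanging the two variables of the copula preserves $\gamma$ and changes the sign of each $\tau_i$. Hence also $e_2=2\gamma(2-\gamma)+(2+\gamma)e_1$. It follows that $e_1=0$ and
\[
 \tau_1^2+\dots+\tau_4^2=-2e_2=4\gamma(\gamma-2).
\]
For $0<\gamma<\frac12$ the right side is negative. For $\gamma<-4$ it exceeds $4(1+\gamma)^2$, although $|\tau_i|<|1+\gamma|$. Both cases are impossible.
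\end{proof}

\section{Limits that are reflected maxmin copulas}\label{sec:rmm}

We return to the variables $u,v$, regard $\Omega$ as a subset of $(0,1]^2$, and drop all regularity assumptions. Write $a=f^*$ and $b=g^*$. For parameters $p,q\in[0,1]$ put
\[
 r=1-pq,\qquad A=\sum_kq^ka_k,\qquad B=\sum_kp^kb_k,
\]
and let $A_1=A\circ\widehat f$ and $B_1=B\circ\widehat g$. Since $A=a+qA_1$ and $B=b+pB_1$, multiplying out gives
\begin{equation}\label{eq:identity}
 (1-rAB)-(1-ab)(1-rA_1B_1)=(rA_1-pa)(rB_1-qb)-r\,aA_1\,bB_1 .
\end{equation}
The right side vanishes if, for some constants $c,d$ with $cd=r$,
\begin{align}
 rA_1-pa&=c\,aA_1,\label{eq:A}\\
 rB_1-qb&=d\,bB_1.\label{eq:B}
\end{align}
The resulting factorization of $1-rAB$ has the same algebraic form as the identity behind Mok's square root embedding of the disk into the bidisk \cite{Mok}.

\begin{lemma}\label{lem:gen}
For $\lambda\in[0,1]$ the functions $\lambda uA(u)$ and $\lambda vB(v)$ are generators.
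\end{lemma}

\begin{proof}
Only \textbf{(G2)} needs proof, and by convexity it suffices to take $\lambda=1$. Regard $A$ as a function of $s$. For $s'<s$, \eqref{eq:partition} gives
\[
 0\leqslant A(s)-A(s')\leqslant e^{x_0(s)}\sum_k\bigl(x_k(s)-x_k(s')\bigr)\leqslant(1+A(s))(s-s').
\]
So $A$ is locally Lipschitz and $dA/ds\leqslant1+A$ almost everywhere. Hence $e^{-s}(1+A)$ is nonincreasing in $s$, which is \textbf{(G2)}.
\end{proof}

We now solve \eqref{eq:A}. Let $0<p<1$, $0\leqslant q<1$, and $c\ne0$. On the set $\{z\geqslant0:p+cz>0\}$ consider the increasing functions
\[
 m(z)=\frac{rz}{p+cz},\qquad P(z)=qz+m(z)=\frac{z(1+qcz)}{p+cz}.
\]
If $c>0$, then $P$ fixes $z_*=(1-p)/(c(1-q))$ and maps $[0,z_*)$ onto itself. If $c<0$, then $P$ maps $[0,p/|c|)$ onto $[0,\infty)$, and we put $z_*=\infty$. In both cases the inverse $Q$ of $P$ maps $[0,z_*)$ into itself, $Q(z)<z$ for $z>0$, and $Q'(0)=p$. Define
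\[
 U(z)=\prod_{k=1}^\infty\bigl(1+m(Q^{(k)}(z))\bigr),\qquad 0\leqslant z<z_* .
\]
The product converges uniformly in a complex neighborhood of $0$, and $U=(1+m\circ Q)\,(U\circ Q)$. So $U$ is real analytic on $[0,z_*)$, with positive derivative. As $z\to z_*$, every factor tends to $1+m(z_*)>1$ if $c>0$, and the first factor tends to infinity if $c<0$. Thus $U$ maps $[0,z_*)$ onto $[1,\infty)$, and we can put
\[
 f_{p,q,c}(u)=u\,m\bigl(Q(U^{-1}(1/u))\bigr).
\]
For $p=0$ and $c>0$ we put $f_{0,q,c}(u)=\min\{u/c,1-u\}$. This generator clearly satisfies \eqref{eq:A}.

\begin{lemma}\label{lem:model}
Let $0<p<1$, $0\leqslant q<1$, and $c\ne0$. Then $f_{p,q,c}$ is the only generator that is positive on $(0,1)$ and satisfies \eqref{eq:A}. It is real analytic on $(0,1]$, and it jumps at $0$ if $c<0$.
\end{lemma}

\begin{proof}
Let $f=f_{p,q,c}$ and $Z(u)=U^{-1}(1/u)$. Then $f^*=m(Q(Z))$ is decreasing and vanishes at $1$, while $\widehat f=1/U(Q(Z))$ is increasing. So $f$ is a generator, and $f(0+)=1/U(p/|c|)>0$ if $c<0$. Moreover $Z\circ\widehat f=Q(Z)$, whence $Z=a+q\,Z\circ\widehat f$ and so $Z=A$. Thus $a=m(A_1)$, which is \eqref{eq:A}.

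Conversely, for $u<1$ equation \eqref{eq:A} forces $A_1>0$, $p+cA_1>0$, $a=m(A_1)$, and $A=P(A_1)$. If $c>0$, then $A\geqslant A_1$ implies $A\leqslant z_*$. Equality at $u$ would persist along the orbit $\widehat f^{(k)}(u)$, on which $A$ tends to zero. So in all cases $A<z_*$ and $A_1=Q(A)$. By \eqref{eq:partition}, $1/u=\prod_k(1+a_k)=U(A(u))$, and therefore $f=f_{p,q,c}$.
\end{proof}

\begin{theorem}\label{thm:class}
Let the generators $f,g$ be positive on $(0,1)$. Then $\oP_{f,g}$ is an RMM copula if and only if one of the following holds.
\begin{description}
\item[(a)] There are $u_*,v_*\geqslant0$ with $u_*+v_*\leqslant1$ such that $f(u)=1-u$ for $u>u_*$ and $g(v)=1-v$ for $v>v_*$. In this case $\oP_{f,g}=C_{f,g}$.
\item[(b)] $f=f_{p,q,c}$ and $g=f_{q,p,d}$, where $p,q\in[0,1)$ are not both zero, $cd=1-pq$, and $c,d>0$ if $pq=0$. In this case
\begin{equation}\label{eq:closed}
 \oP_{f,g}(u,v)=uv\max\{0,1-(1-pq)A(u)B(v)\}.
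\end{equation}
\end{description}
\end{theorem}

\begin{proof}
We first check that \textbf{(a)} is equivalent to $\oP_{f,g}=C_{f,g}$. Let $u_*=\inf\{u>0:\widehat f(u)=1\}$, and define $v_*$ likewise. The equality holds if and only if $a_1b_1=0$ on $\Omega$, that is, if $\Omega$ misses $(0,u_*)\times(0,v_*)$. This is automatic if $u_*v_*=0$. Otherwise it means that $a(u_*)b(v_*)=(1-u_*)(1-v_*)/(u_*v_*)\geqslant1$, which is $u_*+v_*\leqslant1$.

Assume \textbf{(b)}. Then \eqref{eq:A} and \eqref{eq:B} hold, so $1-rAB=(1-ab)(1-rA_1B_1)$ by \eqref{eq:identity}. Iterating, we get $K=1-rAB$ on $\Omega$. If $(u,v)\notin\Omega$, there are $u'\geqslant u$ and $v'\geqslant v$ with $a(u')b(v')=1$, and then $rA(u)B(v)\geqslant rA(u')B(v')=1$. This proves \eqref{eq:closed}, which is an RMM copula by Lemma \ref{lem:gen}.

Conversely, let $\oP_{f,g}=C_{F,G}$. Then $F,G>0$ on $(0,1)$. With $F_1^*=F^*\circ\widehat f$ and $G_1^*=G^*\circ\widehat g$, equation \eqref{eq:fix} becomes
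\begin{equation}\label{eq:FG}
 F^*G^*=ab+(1-ab)F_1^*G_1^*\qquad\text{on }\Omega .
\end{equation}
So $b/G^*$ is bounded near $v=1$, and $0\leqslant G_1^*/G^*\leqslant1$. Choose a sequence $v\uparrow1$ along which these two ratios have limits $\lambda$ and $q$. Similarly, choose a sequence $u\uparrow1$ along which $a/F^*\to\mu$ and $F_1^*/F^*\to p$. Dividing \eqref{eq:FG} by $G^*$, respectively $F^*$, and passing to the limit, we get
\[
 F^*=\lambda a+qF_1^*,\qquad G^*=\mu b+pG_1^*\qquad\text{on }(0,1].
\]
Hence $F^*=\lambda A$ and $G^*=\mu B$, with $\lambda,\mu>0$. Dividing the first equation by $F^*$ and letting $u\uparrow1$ gives $\lambda\mu=1-pq=r$. So $K=1-rAB$ on $\Omega$, and \eqref{eq:identity} yields
\begin{equation}\label{eq:split}
 (rA_1-pa)(rB_1-qb)=r\,aA_1\,bB_1\qquad\text{on }\Omega .
\end{equation}

If $A_1B_1=0$ on $\Omega$, we are in case \textbf{(a)}. Otherwise fix $(u_0,v_0)\in\Omega$ with $A_1(u_0)B_1(v_0)>0$, and define $c$ and $d$ by \eqref{eq:A} at $u_0$ and \eqref{eq:B} at $v_0$. By \eqref{eq:split} we have $cd=r$, and \eqref{eq:B} holds at every $v$ with $(u_0,v)\in\Omega$.

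Suppose that $q>0$. Then $B_1>0$ on $(0,1)$, by the definition of $q$ and monotonicity. Given $u$, choose $v\in[v_0,1)$ with $(u,v)\in\Omega$. Then \eqref{eq:split} and \eqref{eq:B} give \eqref{eq:A} at $u$. So \eqref{eq:A} holds everywhere if $q>0$, and likewise \eqref{eq:B} holds everywhere if $p>0$.

The case $p=q=0$ cannot occur, since it would give $a(u_0)b(v_0)=1/(cd)=1$. Let $p=0<q$. By \eqref{eq:A}, $a=1/c=d$ wherever $\widehat f<1$, in particular at $u_0$. So $c,d>0$ and $f=f_{0,q,c}$. Now $B=b$, and \eqref{eq:B} holds wherever $db<1$. At such points $v<1$ it says that $db=1-qb/b_1\leqslant1-q$. The continuous function $db$ vanishes at $1$ and omits the interval $(1-q,1)$, so it stays below $1$. Thus \eqref{eq:B} holds everywhere in this case too. The case $q=0<p$ is symmetric.

It remains to exclude $p=1$ and, by symmetry, $q=1$. If $p=1$ and $u<1$, the positive numbers $z_k=A(\widehat f^{(k)}(u))$ tend to zero and satisfy $z_k=z_{k+1}(1+qcz_{k+1})/(1+cz_{k+1})$. So $1/z_{k+1}-1/z_k$ is bounded and $\sum z_k=\infty$. But $a_k\sim rz_{k+1}$ by \eqref{eq:A}, and $\sum a_k<\infty$. This contradiction and Lemma \ref{lem:model} give \textbf{(b)}.
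\end{proof}

In case \textbf{(b)} the iteration never becomes stationary, because each $a_kb_k$ is positive somewhere on $\Omega$. Here is an instance in closed form.

\begin{example}
Let $f(u)=\min\{u/2,1-u\}$ and $g(v)=v(1-v)/(1+v)$. Then $\oP_{f,g}=C_{F,g}$, where
\[
 F(u)=\min_{n\geqslant0}\bigl\{(1-2^{1-n})u+3^{-n}\bigr\}.
\]
\end{example}

\begin{proof}
We have $b_1=(1-v)/(1+3v)$, so \eqref{eq:A} and \eqref{eq:B} hold with $p=0$, $q=d=\frac12$, and $c=2$. For $(2/3)^{n+1}\leqslant u\leqslant(2/3)^n$ we have $a_k=\frac12$ for $k<n$, $a_n=(2/3)^n/u-1$, and $a_k=0$ for $k>n$. Summing gives $uA(u)=(1-2^{1-n})u+3^{-n}$. This piecewise linear function is concave, so it equals $F$.
\end{proof}

We can now show that a limit may have two different origins.

\begin{corollary}\label{cor:two}
Let $p,q\in(0,1)$, $d=q-1$, and $c=(1-pq)/d$. The generators $f=f_{p,q,c}$ and $g=f_{q,p,d}$ are real analytic on $(0,1]$ and jump at $0$. Exactly two pairs of generators have the limit $\oP_{f,g}$, namely $(f,g)$ and
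\[
 \tilde f(u)=1-u,\qquad \tilde g(v)=(1-p)\,vB(v).
\]
\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{lem:model}. Put $\lambda=r/(1-p)$. For our value of $c$ we have $m(z)(\lambda-1-\lambda z)=\lambda(1-q)z$, which is equivalent to
\[
 1+\lambda P(z)=(1+m(z))(1+\lambda z).
\]
So the product defining $U$ telescopes to $U(z)=1+\lambda z$, and $uA(u)=(1-u)/\lambda$. Formula \eqref{eq:closed} becomes $\oP_{f,g}=C_{\tilde f,\tilde g}$. The function $\tilde g$ is a generator by Lemma \ref{lem:gen}, and $C_{\tilde f,\tilde g}=\oP_{\tilde f,\tilde g}$ by Theorem \ref{thm:class}\textbf{(a)}. The two pairs differ, since $\widehat f<1$ on $(0,1)$.

For this copula the coordinate $X$ of Section \ref{sec:smooth} equals $e^s-1$, so $\sigma=1$. Thus \eqref{eq:exceptional} fails, and Theorem \ref{thm:three} excludes a third pair.
\end{proof}

For $p=q=\frac12$ the first generator in this corollary is $f(u)=\frac13\bigl(1-2u+\sqrt{1-u+u^2}\bigr)$.

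\medskip
\textbf{Remark.} Two questions remain open. We do not know whether three pairs can share a limit in the exceptional case \eqref{eq:exceptional}. We also do not know whether smoothness can be removed from Theorem \ref{thm:cont}. Corollary \ref{cor:two} shows that continuity cannot.

\begin{thebibliography}{00}

\bibitem{AnGh} T.\ W.\ Anderson, S.\ G.\ Ghurye, \textsl{Unique factorization of products of bivariate normal cumulative distribution functions}, Ann.\ Inst.\ Statist.\ Math., \textbf{30} (1978), 63--69.

\bibitem{DiTr} N.\ Dietrich, W.\ Trutschnig, \textsl{Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas}, arXiv:2607.19087.

\bibitem{DuGiMa} F.\ Durante, S.\ Girard, G.\ Mazo, \textsl{Marshall--Olkin type copulas generated by a global shock}, J.\ Comput.\ Appl.\ Math., \textbf{296} (2016), 638--648.

\bibitem{DuOmOrRu} F.\ Durante, M.\ Omladi\v{c}, L.\ Ora\v{z}em, N.\ Ru\v{z}i\'{c}, \textsl{Shock models with dependence and asymmetric linkages}, Fuzzy Sets and Systems, \textbf{323} (2017), 152--168.

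\bibitem{HlLe} A.\ Hlibiciuc, A.\ Leahu, \textsl{Latent bivariate laws from pairwise min--max: identification and reconstruction}, arXiv:2612.15757.

\bibitem{KKMO} D.\ Kokol Bukov\v{s}ek, T.\ Ko\v{s}ir, B.\ Moj\v{s}kerc, M.\ Omladi\v{c}, \textsl{Asymmetric linkages: maxmin vs.\ reflected maxmin copulas}, arXiv:1808.07737.

\bibitem{KoOm} T.\ Ko\v{s}ir, M.\ Omladi\v{c}, \textsl{Reflected maxmin copulas and modelling quadrant subindependence}, arXiv:1808.07646.

\bibitem{Kot} I.\ I.\ Kotlarski, \textsl{On some characterization in probability by using minima and maxima of random variables}, Aequationes Math., \textbf{17} (1978), 77--82.

\bibitem{Mars} A.\ W.\ Marshall, \textsl{Copulas, marginals, and joint distributions}, in: Distributions with Fixed Marginals and Related Topics, IMS Lecture Notes -- Monograph Series, vol.\ \textbf{28}, 1996, 213--222.

\bibitem{MaOlAr} A.\ W.\ Marshall, I.\ Olkin, B.\ C.\ Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd edition, Springer, New York (2011).

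\bibitem{Mok} N.\ Mok, \textsl{Extension of germs of holomorphic isometries up to normalizing constants with respect to the Bergman metric}, J.\ Eur.\ Math.\ Soc., \textbf{14} (2012), 1617--1656.

\bibitem{OmRu} M.\ Omladi\v{c}, N.\ Ru\v{z}i\'{c}, \textsl{Shock models with recovery option via the maxmin copulas}, Fuzzy Sets and Systems, \textbf{284} (2016), 113--128.

\end{thebibliography}
\end{document}
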